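# Random Sampling of Labeled Tournaments with Ties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix integer point values for a win, a draw and a loss, in strictly decreasing order. Assuming the randomized Exponential Time Hypothesis, we show that round robin tournaments with a given score vector can be sampled almost uniformly in polynomial time if and only if a draw is worth the average of a win and a loss. For every other rule, including the 3-1-0 rule of football, the hypothesis excludes time $n^{o(\log n/\log\log n)}$ on $n$ teams, even when one tournament with the required scores is supplied. Without any hypothesis, these rules have score vectors on which all local Markov chains with uniform stationary distribution mix slowly.

## 1 Introduction

In a *tournament with ties*, every two of $n$ labeled teams play one game, which is either won by one of them or drawn. A *rule* gives integer point values to a win, a draw and a loss, in strictly decreasing order, and the *score vector* lists the points of the teams. We call the rule *balanced* if a draw is worth the average of a win and a loss. Thus the 2-1-0 rule is balanced and the 3-1-0 rule of football is not. We ask for which rules one can efficiently generate a random tournament with a given score vector.

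When ties are forbidden, this problem was studied by Kannan, Tetali and Vempala [7] and solved by McShine [10]. She proved that reversing random 3-cycles mixes in $O(n^3\log n)$ steps for every score vector. With ties, Iványi and Schoenfield [4] and Pirzada, Samee and Naikoo [12] studied which vectors occur under the football rule, and Jehn, Habermann and Lavrov [5] counted small leagues in which all teams finish level. Several decision problems for that rule are NP-hard when the schedule of games is part of the input [1, 8, 11]. Those reductions store the instance in the schedule. Here the schedule is complete, so only the scores can store it.

In this paper we classify all rules, assuming the randomized Exponential Time Hypothesis (rETH). Our main result, Theorem 5, is that under rETH no unbalanced rule has a sampler running in time $n^{o(\log n/\log\log n)}$. The same holds for approximate counting. The difficulty is not that of finding a tournament with the given scores, since our instances come with one. We also prove, unconditionally, that no local chain like McShine's mixes rapidly for all score vectors under an unbalanced rule. For balanced rules, Theorem 11 gives a polynomial-time sampler for every score vector.

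For the lower bound we choose scores which force the teams into layers, and we make the layers do arithmetic on numbers of about $\sqrt{\nu\log \nu}$ bits. This suffices to check a system of equations in $\nu$ Boolean variables. We then arrange that almost all tournaments encode a solution, following the amplification idea of Jerrum, Valiant and Vazirani [6].

The sampler for balanced rules uses the Lorentzian polynomials of Brändén and Huh [2]. The induction with a quadratic potential in Lemma 12 is not our idea. We recall it from recent preprints on counting contingency tables and common bases of matroids, due, we believe, to OpenAI. We have not been able to consult them, and they may imply Theorem 11. We therefore claim no priority for that theorem, and we prove it in full.

Section 2 collects definitions and quoted results. Section 3 treats unbalanced rules, and Section 4 balanced ones.

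## 2 Preliminaries on Sampling

Write $(\text{win}-\text{draw}):(\text{draw}-\text{loss})=p:q$, with $p,q$ coprime positive integers. Prescribing the points of a team is the same as prescribing $p\cdot(\text{wins})-q\cdot(\text{losses})$. Balanced rules have $p=q=1$, and football has $(p,q)=(2,1)$. Implied constants may depend on $p$ and $q$. Let $\mathcal T(\mathbf s)$ be the set of tournaments with ties that have score vector $\mathbf s$.

**Definition 1** *A sampler with error $\delta$ is a randomized algorithm which, given $\mathbf s$ with $\mathcal T(\mathbf s)\ne\emptyset$, has output distribution within total variation distance $\delta$ of the uniform distribution on $\mathcal T(\mathbf s)$.*

We use two standard facts on the mixing time $\tau(\delta)$ of a chain with stationary distribution $\pi$ (see [9]). If the chain is lazy and reversible with spectral gap $\lambda$, then $\tau(\delta)=O(\lambda^{-1}\log(1/\delta\pi_{\min}))$. If $\pi(S)\le1/2$ and the chain can leave $S$ only from a subset $S_0$, then $\tau(1/4)\ge\pi(S)/(4\pi(S_0))$.

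The hypothesis rETH says that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $\nu$ variables in time $O(2^{c\nu})$. A *sparse system* consists of at most $\nu$ equations in $\nu$ variables from $\{0,1\}$, each saying that a sum of at most five variables equals 1, or that it equals 3.

**Lemma 2** *Under rETH, no bounded-error randomized algorithm decides the solvability of sparse systems in time $2^{o(\nu)}$.*

**Proof.** By the Sparsification Lemma [3], it suffices to encode formulas with linearly many clauses. Use one variable for each literal, with the equations $x+\bar x=1$. For each clause, require its literals and two new variables to sum to 3. □

Call a homogeneous polynomial $\sum c_\alpha t^\alpha$ *good* if $\sum c_\alpha t^\alpha/\alpha!$ is Lorentzian. We write $e_v$ for a unit vector. We need only the following facts from [2], where the statement on products is Corollary 3.8.

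**Lemma 3** *A form in two variables with positive log-concave coefficients is good, and a product of good polynomials is good. For a good polynomial and any $\beta\ge0$, the matrix $(c_{\beta+e_u+e_v})_{u,v}$ has at most one positive eigenvalue. Its coefficients along any line in direction $e_u-e_v$ are log-concave with no internal zeros.*

## 3 The Unbalanced Rules

Reversing all decisive games exchanges the roles of $p$ and $q$, so in this section we assume $p>q$.

### 3.1 The State Space

Divide the teams into *layers* $V_0,V_1,\dots$, numbered from the bottom. A tournament is *layered* if

- teams in the same layer draw;
- a team beats every team two or more layers below it;
- a team of $V_{h+1}$ beats or draws with each team of $V_h$.

The games between two consecutive layers form a *strip*. Let $W_v$ and $L_v$ count the wins and losses of $v$ within strips.

**Lemma 4** *Let $\mathbf s$ be the score vector of a layered tournament $T_0$. Then every $T\in\mathcal T(\mathbf s)$ is layered, and there are integers $y_v$ with*
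$$W_v(T)=W_v(T_0)-qy_v,\qquad L_v(T)=L_v(T_0)-py_v .$$
*These integers vanish on the top and bottom layers and sum to zero on each layer.*

**Proof.** Give each $v\in V_h$ the weight $z_v=(q/p)^h$, and consider the weighted sum of the quantities $p\cdot(\text{wins})-q\cdot(\text{losses})$. A draw contributes 0, and a win of $u$ over $v$ contributes $pz_u-qz_v$. This is negative if $u$ is at least two layers above $v$, zero if it is one layer above, and positive otherwise. So the layered tournaments are exactly those that minimize the sum, and the sum depends only on the score vector.

The $y_v$ exist because $pW_v-qL_v$ is fixed and $p,q$ are coprime. They vanish on the top layer, where $L_v=0$, and on the bottom layer, where $W_v=0$. Writing $y(S)=\sum_{v\in S}y_v$ and counting the wins in a strip gives $q\,y(V_{h+1})=p\,y(V_h)$, which proves the last assertion. □

We call $y_v$ the *displacement* of $v$. Prescribed displacements are *attainable* in a strip if its games can be chosen to give the upper teams the corresponding $W_v$ and the lower teams the corresponding $L_v$. Displacements that vanish on the top and bottom layers and are attainable in every strip yield a member of $\mathcal T(\mathbf s)$.

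A *cut* of a strip is a pair $S'\subseteq V_{h+1}$, $S\subseteq V_h$. Its *slack* $\sigma$ is the number of draws between $S'$ and $V_h\setminus S$, plus the number of wins of $V_{h+1}\setminus S'$ over $S$. Thus $\sigma=|S'|\,|V_h\setminus S|-W(S')+L(S)$, and so
$$0\le\sigma(T)=\sigma(T_0)+q\,y(S')-p\,y(S). \tag{1}$$

All our score vectors will come from layered tournaments. We now state the main result.

**Theorem 5** *Fix an unbalanced rule.*

*(a) Under rETH, there is no sampler with error $1/2$ that runs in time $n^{o(\log n/\log\log n)}$. Nor can a bounded-error randomized algorithm approximate $|\mathcal T(\mathbf s)|$ within a factor 2 in that time. Both statements hold even if a member of $\mathcal T(\mathbf s)$ is part of the input.*

*(b) There is $c>0$ such that, for infinitely many $n$, some score vector $\mathbf s$ on $n$ teams has the following property. Every Markov chain on $\mathcal T(\mathbf s)$ that has uniform stationary distribution and changes at most $c\sqrt n$ games per step satisfies $\tau(1/4)\ge\exp(c\sqrt n\log n)$.*

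### 3.2 The Circuit

A *row* is a finite sequence of numbers that begins and ends with 0. A *round* inserts $((p-1)u+v)/p$ between every two consecutive entries $u,v$, and then passes to a fixed subsequence that includes both ends. A *circuit* is a sequence of rounds.

Let $A$ be a nonnegative integer $k\times m$ matrix with no zero column. A circuit *computes $A$ at scale $\kappa\ge1$* if it maps $(0,x_1,0,x_2,0,\dots,x_m,0)$ to $(0,\tilde Ax,0)$, where all entries of $\kappa\tilde A-A$ have absolute value at most $1/(4m)$.

No two entries ever change places in a circuit. The next lemma shows that a shallow circuit can nevertheless check many equations. Call a number *moderate* if its absolute value is at most $2^{O(\sqrt{\nu\log\nu})}$.

**Lemma 6** *From a sparse system one can construct, in moderate time, a matrix $A$, a nonnegative integer vector $b$, and a circuit of $O(\sqrt{\nu\log\nu})$ rounds computing $A$, such that the system is solvable if and only if $Ax=b$ has a solution in $\{0,1\}^m$. The scale, the lengths of the rows, and the entries of $A$ and $b$ are moderate.*

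**Proof.** Let $k=\lceil\sqrt{\nu/\log\nu}\,\rceil$. Divide the equations into $k$ nearly equal groups and read each group as digits in base 6. No carries occur, so the system is equivalent to
$$\sum_{i=1}^\nu a_ix_i=a_0,$$
with moderate nonnegative vectors $a_i\in\mathbb Z^k$.

*Step 1: the last part of the circuit.* We use the filter-and-subsample operation familiar from spline subdivision. Regard the inner entries of a row as the coefficients of a polynomial $f(z)$. A round that keeps only the inserted entries and the two ends multiplies $f$ by $(1+(p-1)z)/p$. Put $P(z)=(1+(p-1)z)^k$, and let $Df$ be the sequence of coefficients of the odd powers in $Pf$. Then $k$ rounds compute $p^{-k}D$.

The map $D$ sends sequences supported on $[j,j+k)$ to sequences supported on $[\lfloor j/2\rfloor,\lfloor j/2\rfloor+k)$. We claim that this $k\times k$ matrix is invertible, and that $(2p-2)^{2k}$ times its inverse has integer entries of size $2^{O(k)}$.

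To see this, divide by $z^j$. Given an even or odd polynomial $G$ of degree less than $2k$, we must solve
$$P(z)f(z)\pm P(-z)f(-z)=2G(z),\qquad \deg f<k,$$
with the plus sign if $G$ is even. As $P(z)$ and $P(-z)$ are coprime, the equation $P(z)f(z)+P(-z)f_1(z)=2G(z)$ has a unique solution with both degrees less than $k$. Replacing $z$ by $-z$ shows that $f_1(z)=\pm f(-z)$. In the variable $w=1-(p-1)z$, the solution is
$$f\equiv 2\,G\Big(\frac{1-w}{p-1}\Big)\sum_{i<k}\binom{k+i-1}{i}\frac{w^i}{2^{k+i}}\pmod{w^k},$$
and the claim follows.

Choose $J=O(\log\nu)$ with $2^J>\nu k$. For $0\le i\le\nu$, let $\Phi_i$ be the restriction of $D^J$ to sequences supported on $[ik,ik+k)$. All these maps take values supported on $[0,k)$. With $\Delta=(2p-2)^{2kJ}$, both $\Phi_i$ and $\Delta\Phi_i^{-1}$ are moderate integer matrices, and $\Phi_i$ is nonnegative.

*Step 2: the equations.* Choose a moderate integer $H$ that exceeds twice the absolute value of every entry of $\Delta a_0$, of $\Delta\sum_{i\ge1}a_i$, and of each $\Delta\Phi_i^{-1}a_i$. With $r=(1,2,\dots,k)$, the integer vector
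$$w_i=\Delta Hr+\Delta\Phi_i^{-1}a_i$$
is positive and increasing. Consider the equation
$$H\Phi_0u+\sum_{i=1}^\nu x_i\Phi_iw_i=H\Phi_0u^0+\Delta a_0, \tag{2}$$
where $u\in\{0,\dots,2^\beta-1\}^k$ and $u^0=(2^{\beta-1},\dots,2^{\beta-1})$.

Reducing (2) modulo $H$ shows that any solution has $\sum a_ix_i=a_0$. Conversely, if $\sum a_ix_i=a_0$, then (2) holds with the integer vector
$$u=u^0-\sum_i x_i\,\Delta\Phi_0^{-1}\Phi_ir.$$
Choose a power of two $\beta=O(k\log\nu)$ for which this vector is always in range. Writing $u$ in binary turns (2) into the required system $Ax=b$. Its inputs are the bits of $u_1,\dots,u_k$, followed by $x_1,\dots,x_\nu$.

*Step 3: the first part of the circuit.* It remains to approximate the row with inner entries $(Hu,x_1w_1,\dots,x_\nu w_\nu)/U$, for a moderate $U$. Step 1 then completes the circuit, with $\kappa=Up^{kJ}$.

By repeatedly combining disjoint pairs, $\log_2\beta$ rounds turn each bundle $f_0,\dots,f_{\beta-1}$ of consecutive entries into $\sum\theta_jf_j$, where $\sum\theta_j=1$ and $\theta_j\ge p^{-\log_2\beta}$. For an entry of $x_iw_i/U$ we want a bundle of $\beta$ copies of that entry. For $Hu_t/U$ we want a bundle whose $j$th member is $H2^j/(U\theta_j)$ times bit $j$ of $u_t$. So, for a suitable moderate $U$, each input $x$ must supply at most $k\beta$ entries $\omega x$, with prescribed nondecreasing $\omega\in(0,1/2]$.

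Begin with $d'$ rounds that keep all entries. Between an input $x$ and the zero on its left, we then find entries $\omega x$, with $\omega$ increasing from 0 to 1 in steps of at most $(1-1/p)^{d'}$. A subsequence therefore matches all the prescribed $\omega$ to within $k\beta(1-1/p)^{d'}$. Later rounds take convex combinations and do not increase this error. The error is at most $1/(4m\kappa)$ for some $d'=O(\sqrt{\nu\log\nu})$. □

### 3.3 The Strips

Each layer will be linearly ordered and divided into consecutive *cells*. The *row of a layer* is $Y_0,Y_1,\dots$, where $Y_i$ is the total displacement of the first $i$ cells. In a strip, $Y$ denotes the lower row and $Y'$ the upper row. Let $\Lambda\ge p$ bound the number of cells in a layer and the offsets introduced below.

A *block* is a cell with $20p\Lambda^2$ teams of each of four kinds, in this order: *full*, *empty*, *spare of type 1* and *spare of type 2*. Its *standard displacement* with total $u\ge0$ gives $y_v=1$ to the first $u$ full teams. With total $u<0$, it gives $y_v=-1$ to the first $|u|$ empty teams. All other teams get 0.

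We describe the results of $T_0$ in two kinds of strip. In a *splitting strip*, the lower cells are blocks $G_1,G_2,\dots$. The upper layer has $3p$ consecutive teams for each $G_i$, and the middle $p$ of these form a set $P_i$. The $3p$ teams make two cells, the first of which ends with the first team of $P_i$. In $T_0$, every team of $G_i$ loses to all upper teams before $P_i$, and the full teams of $G_i$ also lose to $P_i$. The other games are drawn.

**Lemma 7** *In a splitting strip, every $T\in\mathcal T(\mathbf s)$ satisfies*
$$qY'_{2i}\ge pY_i,\qquad qY'_{2i-1}\ge(p-1)Y_{i-1}+Y_i .$$
*If $Y$ is a row of multiples of $q$ in $[0,\Lambda]$, then equality throughout is attainable, with standard displacements below and displacements of constant sign in each upper cell.*

**Proof.** The first inequality is (1) for a cut with $\sigma(T_0)=0$.

For the second, let $S'$ consist of the first $2i-1$ upper cells. Compared with $T_0$, a lower team $v$ before $G_i$ has at least $py_v$ fewer losses to $S'$, since in $T_0$ all its losses are to $S'$. A team after $G_i$ has no more losses to $S'$ than in $T_0$.

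We claim that $v\in G_i$ has at least $y_v$ fewer losses to $S'$. Put $l=|S'|-1$. Then $L_v=l+pj$ for an integer $j$, so $v$ loses at most
$$\min(l+1,\;l+pj)\le l+j$$
games to $S'$. Equality holds in $T_0$, where $j\in\{0,1\}$, and $j$ has decreased by $y_v$. This proves the claim. Summing over $v$ gives $qY'_{2i-1}\ge pY_{i-1}+(Y_i-Y_{i-1})$.

To attain equality, let the displaced full teams of $G_i$ draw with $P_i$, and let its displaced empty teams lose to $P_i$. Each team of $P_i$ then has displacement $(Y_i-Y_{i-1})/q$. □

In a *merging strip*, the upper cells are blocks $G'_1,G'_2,\dots$, and each lower cell has more than $p$ teams. To $G'_j$ we assign a *segment* $I_j$, a nonempty union of consecutive lower cells. The segments are disjoint and occur in order. They cover the lower layer, except that a single block may be *skipped* between $I_j$ and $I_{j+1}$.

In $T_0$, the teams of $G'_j$ beat all lower teams after $I_j$ and draw with all those before it. Within $I_j$,

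- full teams beat everyone, and empty teams beat no one;
- spares of type 1 beat only the first team;
- spares of type 2 beat all but the first team.

There is one modification. Each inner index $j$ has an integer *offset* $o_j\ge0$, which equals $p-q$ if a block is skipped after $I_j$. We let $o_j$ spares of type 1 in $G'_{j+1}$ have an *extra win* against the first team of the cell preceding $I_{j+1}$.

**Lemma 8** *In a merging strip, let $j$ be an inner index and let $I_j$ end with cell $i$. Every $T\in\mathcal T(\mathbf s)$ satisfies*
$$qY'_j\ge pY_i-o_j \tag{3}$$
*if no block is skipped after $I_j$, and otherwise*
$$qY'_j\ge pY_i,\qquad q(Y'_j-1)\ge p(Y_{i+1}-1). \tag{4}$$

*Conversely, let $Y,Y'$ be integer rows with entries in $[0,\Lambda]$. Suppose that (3) holds where no block is skipped, and that $Y_i=0$ and $Y_{i+1}=Y'_j\in\{0,1\}$ where one is. Then any displacements with these rows that are standard on blocks and of constant sign on each cell are attainable.*

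**Proof.** The inequalities are (1), with $S'=G'_1\cup\dots\cup G'_j$ and with $S$ consisting of the first $i$ or $i+1$ cells.

For the converse, start from $T_0$. Remove or add $q$ wins of each displaced upper team within its own segment. The upper teams now have the required numbers of wins, and the slacks of the above cuts are unchanged.

Next we bring these slacks to the values prescribed by (1). Where no block is skipped, the prescribed value is nonnegative by (3). We lower the slack by one by moving an extra win into its owner's segment. We raise it by one by letting an unused spare of type 1 in $G'_j$ move a win from $I_{j+1}$ to $I_j$.

Where a block is skipped, nothing is needed if $Y'_j=0$. If $Y'_j=1$, let $g$ be the first team of that block. Move all $p-q$ extra wins from $g$ to $I_{j+1}$, and let $q$ unused spares of type 1 in $G'_j$ move a win from $g$ to $I_j$. The two slacks become $q$ and $0$, and $g$ has $p$ fewer losses, all as prescribed.

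By the formula for $\sigma$, each segment now has the correct total number of losses. An unused spare of $G'_j$ can move one loss between the first team of $I_j$ and any other team of $I_j$, in the direction given by its type. Such moves correct all the individual numbers. The lower displacements have absolute sum at most $2\Lambda^2$, so at most $10p\Lambda^2$ moves are needed in a segment. There are enough spares for all these steps. □

### 3.4 The Score Vector

Suppose we are given $A$, $b$, and a circuit of $d$ rounds computing $A$ at scale $\kappa$. Let $c_i\ge1$ be the $i$th column sum of $A$. Let $d_0,d_1$ be the least integers with
$$(p/q)^{d_0}\ge2p\,(1+\max_jb_j),\qquad (p/q)^{d_1}\ge4q\kappa(d+1).$$
Let $\xi$ be the result of applying $u\mapsto\lceil pu/q\rceil$ to 1 a total of $d_1$ times. Since $\lceil pu/q\rceil+q\le(p/q)(u+q)$, we have
$$(p/q)^{d_1}\le\xi\le p\,(p/q)^{d_1}.$$
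Put $\rho=(p/q)^2$ and $\gamma=\xi\rho^d/\kappa$.

The layer $V_1$ has $m(d_0+2)$ blocks. In its row, index $i(d_0+2)-1$ *carries input $i$*. Above $V_1$ we stack four groups of strips. Unless stated otherwise, segments are single cells and offsets are zero.

1. There are $d_0$ merging strips, each skipping the block just before every input, with offset $p-q$. The input passes to the upper index $j$ in (4). After these strips, inputs and other indices alternate.
2. There are $d_1$ merging strips with no skipped blocks.
3. For each round of the circuit there is a splitting strip, followed by a merging strip whose segments select the subsequence of that round.
4. There is a final merging strip with offsets $o_j=p\lfloor\gamma(b_j+\frac12)\rfloor$.

Take $\Lambda\ge\rho^d(\xi+q(d+1))$, and also at least $p$ and every offset and number of cells. The teams introduced so far form the *core*, whose size we denote by $n_0$.

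Now fix an integer $\ell\ge n_0$. At each inner index of $V_1$, insert *groups* of $R$ new teams between the two adjacent blocks.

- At the index carrying input $i$, insert a *ladder* of $2\ell c_i-1$ groups, assigned alternately to $V_0,V_1,V_0,\dots,V_0$.
- At every other index, insert one group, assigned to $V_0$.

Let $\Gamma$ be the number of groups and blocks in the resulting line, and take $R=2q^2\Gamma$. The total number of teams satisfies $n\le R^2$.

In $T_0$, a team of $V_1$ beats exactly those teams of $V_0$ that come after it in the line. In the strip above, the ladder teams of $V_1$ belong to no cell or segment, and their results are determined by their position. This completes $T_0$. Let $\mathbf s$ be its score vector.

A *gap* is a position between two consecutive groups or blocks of the line. For $T\in\mathcal T(\mathbf s)$, its *height* is the total displacement of the teams before it. Ladder $i$ has $2\ell c_i$ gaps, counting the two at its ends. Let $x_i(T)$ be their greatest height.

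Lemma 8 remains valid in the strip above $V_1$. Indeed, the second cut in (4) may end at any gap of the ladder, so that inequality holds with $x_i(T)$ in place of $Y_{i+1}$. The converse holds when the ladder teams are not displaced.

**Lemma 9** *Every $T\in\mathcal T(\mathbf s)$ has $x(T)\in\{0,1\}^m$ and $Ax(T)\le b$. Conversely, let $x\in\{0,1\}^m$ satisfy $Ax\le b$. Give $V_1$ the standard displacements whose row is $x_i$ at input $i$ and 0 elsewhere, with ladder teams not displaced. These extend to displacements that vanish on the top layer and are attainable in all strips above $V_1$.*

**Proof.** By (1) in the bottom strip, all heights are nonnegative. By Lemmas 7 and 8, so are all entries of all higher rows.

If $x_i(T)=1$, then the entry carrying input $i$ is at least 1 after the first group of strips, and at least $\xi$ after the second. If $x_i(T)\ge2$, then by (4) and (3) that entry is, after the second group, at least
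$$(p/q)^{d_0+d_1}\ge2\xi(1+\max_j b_j).$$

Each round gives a row that is at least $\rho$ times the row the circuit would produce. So if the input entries after the second group are $\xi x'$, the outputs are at least $\gamma\kappa\tilde Ax'$. The top row is zero, so by (3) output $j$ is at most $\gamma(b_j+\frac12)$. Hence
$$\kappa\tilde Ax'\le b+\tfrac12 .$$
Each column of $\kappa\tilde A$ has an entry of at least $3/4$, which excludes $x_i(T)\ge2$. It follows that $Ax(T)\le b+\frac34$, and so $Ax(T)\le b$.

For the converse, keep the entries $x_i$ through the first group, and apply $u\mapsto\lceil pu/q\rceil$ through the second. Round the resulting row up to multiples of $q$. In each round, use equality in the splitting strip, and take the least multiples of $q$ allowed by (3) in the merging strip. The accumulated rounding error is at most $q(d+1)\rho^d\le\gamma/4$. Thus output $j$ is at most $\gamma(b_j+\frac12)$, and the top row can be zero. Lemmas 7 and 8 show that all this is attainable. □

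**Lemma 10** *There is a computable $K=O(n_0^4)$, with $K\ge n_0$ and independent of $\ell$, such that:*

*(i) for each $x\in\{0,1\}^m$ with $Ax\le b$, at least $R^{2q\ell\,c\cdot x-K}$ members $T$ of $\mathcal T(\mathbf s)$ have $x(T)=x$;*

*(ii) for each integer $t$, at most $R^{2q\ell t+K}$ members have $c\cdot x(T)\le t$.*

**Proof.** Call a game *changed* if its result differs from that in $T_0$. Direct the changed games of the bottom strip from left to right along the line. They form a 0-1 flow with net outflow $qy_v$ at each $v\in V_1$ and zero at each team of $V_0$. The flow across a gap is $q$ times its height. Conversely, every such flow gives admissible results for the strip.

For (i), fix the higher strips by Lemma 9. When $x_i=1$, one team just before ladder $i$ must send $q$ units to one team just after it. Use $q$ internally disjoint paths that visit every group of the ladder. There are at least $(R-q)^{q(2\ell c_i-1)}/q!$ choices. As $(1-q/R)^{q\Gamma}\ge1/2$, the product over these ladders is at least $\frac12R^{2q\ell\,c\cdot x-2qm}$.

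For (ii), we first bound the number of changed games above the bottom strip. Every core team has $|y_v|\le n_0$, since its losses within strips are to core teams. Consider the two cuts of the strip above $V_1$ that end at the first and last gaps of a ladder. Heights are nonnegative, so by (1) each has slack at most $p-q+qn_0^2\le pn_0^2$. Every changed game between $V_2$ and the ladder is counted in one of these two slacks.

Hence at most $F=3pn_0^3$ games above the bottom strip are changed, and they can be chosen in at most $n^{2F}$ ways. They determine the displacements on $V_1$, whose absolute values sum to at most $F$.

The flow is acyclic, so it splits into at most $qF$ paths. Their ends can be chosen in at most $n^{2qF}$ ways. A path with given ends that crosses $h$ gaps can be chosen in at most $(R+1)^{h-1}\le R^h$ ways. The sum of $h$ over all the paths is $q$ times the sum of all heights, which is at most $q(2\ell t+2n_0F)$. Since $n\le R^2$, multiplying these bounds proves (ii). □

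**Proof of Theorem 5.** (a) Given a sparse system, apply Lemma 6 and then the construction above, with $\ell=2K$. We obtain $T_0$ and $\mathbf s$ in moderate time, and $\log n=O(\sqrt{\nu\log\nu})$.

Put $t=\sum_jb_j$. By Lemma 9, every $T$ with $Ax(T)\ne b$ has $c\cdot x(T)\le t-1$. So there are at most $R^{2q\ell(t-1)+K}$ such tournaments, and if the system is unsolvable there are no others. If it is solvable, then $|\mathcal T(\mathbf s)|\ge R^{2q\ell t-K}$, which is larger by a factor of at least $R^\ell$.

An approximate count therefore distinguishes the two cases. So does a sampler: in the solvable case, its output satisfies $Ax(T)=b$ with probability at least $\frac12-R^{-\ell}$, and this equation can be checked. Finally,
$$\frac{(\log n)^2}{\log\log n}=O(\nu),$$
so time $n^{o(\log n/\log\log n)}$ is $2^{o(\nu)}$. This contradicts Lemma 2.

(b) Take $A=(1\;\;1)$ and $b=1$. One round produces $(0,x_1/p,(p-1)x_2/p,0)$, and a second computes $A$ at scale $p^2/(p-1)$. Keep the core fixed and let $\ell\to\infty$, so that $R=\Theta(\ell)$ and $n=\Theta(\ell^2)$.

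Let $m_i(T)$ be the number of changed games in the bottom strip that involve ladder $i$. Only $O(1)$ other games are changed. If $x_i(T)=0$ then $m_i(T)=0$, so by Lemma 9 the sets $S_i=\{T:m_i(T)>0\}$, for $i=1,2$, are disjoint. Each contains at least $R^{2\ell-K}$ of the tournaments built in Lemma 10(i), and one of them has measure at most $1/2$.

A chain that changes at most $\ell/4$ games per step can leave $S_i$ only from a tournament with $m_i\le\ell/4$. There are at most $n^{\ell/2+O(1)}\le R^{\ell+O(1)}$ of these in $S_i$. Hence $\tau(1/4)\ge R^{\ell-O(1)}$. □

**Remark 1.** The entries of the rows grow geometrically from layer to layer, so our reduction is subexponential rather than polynomial. We do not prove that sampling under the football rule is NP-hard, and we do not exclude a quasi-polynomial sampler.

## 4 The Balanced Rules

### 4.1 The Markov Chain

We may use the rule 2-1-0. The *result* of a game $ij$ is the number $k\in\{0,1,2\}$ of points given to $i$, and $j$ receives $2-k$. Write $s(T)$ for the score vector of $T$. Write $T\sim T'$ if the two differ by 1 in a single result.

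Put $\epsilon=1/(10n)$ and $B(\alpha)=\epsilon^{\|\alpha\|_1}$. For $\theta\in\mathbb R^n$, define a distribution on *all* tournaments with ties by
$$\pi_\theta(T)\propto w(T)\,B(s(T)-\mathbf s),\qquad w(T)=\exp(\theta\cdot s(T)).$$
Here $w(T)$ is a product of one factor for each game. The possible factors $w_0,w_1,w_2$ of a game satisfy $w_1^2=w_0w_2$. One step of the chain $\mathfrak M_\theta$ from $T$ is as follows:

- With probability $1/2$, do nothing.
- Otherwise choose a game and a sign uniformly, and propose to change that result by $\pm1$.
- If this gives a tournament $T'$, move to it with probability $\min(1,\pi_\theta(T')/\pi_\theta(T))$.

Conditioned on $s(T)=\mathbf s$, the distribution $\pi_\theta$ is uniform. We will show that the spectral gap is large for every $\theta$, and then find a $\theta$ for which this event is likely.

**Theorem 11** *A balanced rule has a sampler with error $\delta$ that runs in time polynomial in $n$ and $\log(1/\delta)$.*

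### 4.2 The Spectral Gap

Let $E$ be any set of games, and let $T$ range over their results. Define
$$Z_E(\alpha)=\sum_Tw(T)B(s(T)-\alpha)>0 .$$
For large $N$, the number $Z_E(\alpha)$ is the coefficient of the monomial with exponents $\alpha_v+N$ at $t_1,\dots,t_n$ in
$$\prod_{ij\in E}\big(w_0t_j^2+w_1t_it_j+w_2t_i^2\big)\ \prod_{v=1}^n\ \sum_{|k|\le N}\epsilon^{|k|}t_v^{N+k}t_0^{N-k}, \tag{5}$$
where each game has its own factors $w_k$. By Lemma 3, every matrix $(Z_E(\alpha+e_u+e_v))_{u,v}$ has at most one positive eigenvalue.

For $h\in\mathbb R^n$ and a function $f$ of $T$, put
$$
\begin{aligned}
X_E(\alpha)&=\sum_{ij\in E}\sum_{k=1}^2\max(w_{k-1},w_k)\,Z_{E-ij}\big(\alpha-ke_i-(3-k)e_j\big),\\
\mathcal P(h)&=-\sum_{u,v}h_uh_vX_E(\alpha+e_u+e_v),\\
\mathcal L(h,f)&=\sum_{v,T}h_v\,w(T)B(s(T)-\alpha-e_v)f(T),\\
\mathcal D(f)&=\sum_{T\sim T'}\min(w(T),w(T'))\,B\big(s(T)\wedge s(T')-\alpha\big)\,(f(T)-f(T'))^2 .
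\end{aligned}
$$
The last sum is over unordered pairs, and $\wedge$ is the coordinatewise minimum.

**Lemma 12** *For all $E$ and $\alpha$, if $\mathcal L(h,1)=0$, then $2\mathcal L(h,f)\le\mathcal P(h)+\mathcal D(f)$.*

**Proof.** We use induction on $|E|$. All terms vanish if $E=\emptyset$. Otherwise fix a game $ij$, with factors $w_k$, and write $Z',X'$ for $Z_{E-ij},X_{E-ij}$.

Let $\alpha_k=\alpha-ke_i-(2-k)e_j$, so that $\alpha_k+e_i=\alpha_{k-1}+e_j$. Let $\mathcal L_k,\mathcal P_k$ refer to $(E-ij,\alpha_k)$, and let $f_k$ be $f$ with the result of $ij$ fixed to $k$. Put $a_k=\mathcal L_k(h,1)$, so that $\sum w_ka_k=0$. For $k=1,2$, put
$$z_k=Z'(\alpha_k+e_i),\qquad m_k=\min(w_{k-1},w_k),\qquad M_k=\max(w_{k-1},w_k).$$
Define
$$g_1=\frac{w_0a_0}{z_1},\quad g_2=-\frac{w_2a_2}{z_2},\quad g_0=g_3=0,\qquad h^k=h+\frac{g_ke_i-g_{k+1}e_j}{w_k}.$$
Then $\mathcal L_k(h^k,1)=0$ for $k=0,1,2$, and
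$$\mathcal L(h,f)=\sum_{k=0}^2w_k\mathcal L_k(h^k,f_k)+\sum_{k=1}^2g_k\mathcal L_k(e_i,f_{k-1}-f_k).$$
Apply the induction hypothesis to the first sum, and $2gx\le g^2/m_k+m_kx^2$ to the second. The terms involving $f$ add up to $\mathcal D(f)$, so it remains to prove
$$\sum_{k=0}^2w_k\mathcal P_k(h^k)+\frac{g_1^2z_1}{m_1}+\frac{g_2^2z_2}{m_2}\le\mathcal P(h). \tag{6}$$

Let $Q_k$ be the symmetric bilinear form with matrix $(Z'(\alpha_k-e_j+e_u+e_v))_{u,v}$. By definition,
$$\mathcal P(h)=\sum_kw_k\mathcal P_k(h)-M_1Q_1(h,h)-M_2Q_2(h,h).$$
In $\sum_kw_k(\mathcal P_k(h)-\mathcal P_k(h^k))$, the terms linear in $g_1,g_2$ cancel, because $\alpha_k+e_i=\alpha_{k-1}+e_j$. The remaining terms sum to at least
$$X'(\alpha)\Big(\frac{g_1^2}{w_0}-\frac{2g_1g_2}{w_1}+\frac{g_2^2}{w_2}\Big)\ge0 .$$

Next, $Q_1(h^0,e_i)=\mathcal L_0(h^0,1)=0$ and $Q_1(e_i,e_i)>0$. Since $Q_1$ has only one positive eigenvalue, $Q_1(h^0,h^0)\le0$. That is,
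$$Q_1(h,h)\le \frac{2g_1a_1}{w_0}-\frac{g_1^2z_2}{w_0^2}.$$
Multiply by $M_1=w_0w_1/m_1$ and use $w_1a_1=g_2z_2-g_1z_1$. This gives
$$M_1Q_1(h,h)\le-\frac{2g_1^2z_1}{m_1}+\frac{z_2}{m_1}\Big(2g_1g_2-\frac{w_1}{w_0}g_1^2\Big)\le-\frac{2g_1^2z_1}{m_1}+\frac{g_2^2z_2}{m_2},$$
because the bracket is at most $g_2^2w_0/w_1$ and $m_2=m_1w_1/w_0$. By symmetry the same bound holds with the indices 1 and 2 exchanged. Adding the two bounds proves (6). □

**Lemma 13** *For every $\theta$, the spectral gap of $\mathfrak M_\theta$ is $\Omega(\epsilon^8/n^6)$.*

**Proof.** Moving the argument of $B$ by a unit vector changes its value by a factor of at most $1/\epsilon$. We use this throughout.

Let $\mu_v$ be the probability distribution proportional to $w(T)B(s(T)-\alpha-e_v)$. Take $h=e_a/Z_E(\alpha+e_a)-e_b/Z_E(\alpha+e_b)$ in Lemma 12. Since $X_E(\alpha+e_a+e_b)\le2|E|\epsilon^{-3}Z_E(\alpha)$, we have $\mathcal P(h)\le4|E|\epsilon^{-5}/Z_E(\alpha)$. Applying the lemma to all multiples of $f$ gives
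$$(\mu_af-\mu_bf)^2\le4|E|\,\epsilon^{-5}\,\mathcal D(f)/Z_E(\alpha). \tag{7}$$

Now let $f$ be a function on all tournaments, and put
$$\mathcal E(f)=\sum_{T\sim T'}\min(\pi_\theta(T),\pi_\theta(T'))(f(T)-f(T'))^2.$$
Reveal the games in a fixed order. Fix the results revealed so far, let $ab$ be the next game, and let $E$ be the set of later games. Let $p_k$ be the probability of the fixed results together with result $k$ in $ab$, and let $F_k$ be the mean of $f$ given that event.

By (5) and Lemma 3, the sequence $p_0,p_1,p_2$ is log-concave, hence unimodal. Measuring deviations from the $F_k$ at its mode, we see that the contribution of this step to the variance of $f$ is at most
$$3\sum_{k=1}^2\min(p_{k-1},p_k)(F_k-F_{k-1})^2. \tag{8}$$

Given the results $k-1$ and $k$, the laws of the later games are $\mu_a$ and $\mu_b$ for a common $\alpha$. Hence
$$F_k-F_{k-1}=\mu_a(f_k-f_{k-1})+(\mu_bf_k-\mu_af_k).$$
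Apply Jensen's inequality to the first term and (7) to the second. Up to the common factor coming from the fixed results and the normalization, $\min(p_{k-1},p_k)$ is at most $\epsilon^{-1}\min(w_{k-1},w_k)Z_E(\alpha)$. It follows that (8) is $O(n^2\epsilon^{-8})$ times the part of $\mathcal E(f)$ coming from pairs that extend the fixed results.

Summing over these results and over the $\binom n2$ steps gives $\operatorname{Var}f=O(n^4\epsilon^{-8})\,\mathcal E(f)$. Each transition is proposed with probability $\Omega(n^{-2})$, and the lemma follows. □

**Proof of Theorem 11.** Put $\eta=s(T)-\mathbf s$ and
$$\Psi(\theta)=\log\sum_T e^{\theta\cdot\eta}B(\eta).$$
Then $\Psi\ge0$, because $\mathcal T(\mathbf s)\ne\emptyset$, and $\Psi(0)\le n^2$. The gradient of $\Psi$ is the mean of $\eta$ under $\pi_\theta$, and its Hessian has norm at most $4n^3$.

Starting at $\theta=0$, use $\mathfrak M_\theta$ to compute an estimate $\hat\eta$ within distance $\epsilon/4$ of the gradient. Stop if $\|\hat\eta\|\le3\epsilon/4$. Otherwise replace $\theta$ by $\theta-\hat\eta/(4n^3)$, which lowers $\Psi$ by $\Omega(\epsilon^2/n^3)$.

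There are polynomially many iterations, so $\|\theta\|$ and $\log(1/\pi_{\min})$ remain polynomially bounded. By Lemma 13 and Hoeffding's inequality, all the estimates can be made in the stated time, with total failure probability at most $\delta/3$. Polynomially many bits of precision suffice. On stopping, $|\mathbb E\eta_v|\le\epsilon$ for every $v$.

Write $\mathbb P(\eta_v=k)=\epsilon^{|k|}c_k$. Up to a constant factor, the $c_k$ are coefficients, along a line in direction $e_v-e_0$, of the product (5) with the factor for $v$ omitted from its second part. So they are log-concave with no internal zeros, and $c_0>0$. Hence $c_k\le c_0\le1$ either for all positive $k$ or for all negative $k$.

That side contributes at most $\sum_{k\ge1}k\epsilon^k\le2\epsilon$ to $\mathbb E|\eta_v|$. As $|\mathbb E\eta_v|\le\epsilon$, the other side contributes at most $3\epsilon$. Therefore
$$\pi_\theta(s(T)\ne\mathbf s)\le5n\epsilon=\tfrac12 .$$
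Draw $O(\log(1/\delta))$ independent, sufficiently accurate samples from $\pi_\theta$, and output the first one with score vector $\mathbf s$. □

**Remark 2.** Theorems 5 and 11 together give the classification announced in the introduction: under rETH, a rule has a polynomial-time sampler if and only if it is balanced.
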